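# THE INERTIAL SHRINKING SPLITTING ALGORITHM FOR INCLUSION PROBLEMS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Liu's inertial shrinking projection algorithm for finitely many monotone inclusions in a real Hilbert space when the inclusions have no common solution. We assume that the forward operators are Lipschitz continuous, that the inertial parameters $\alpha_n\ge0$ are bounded, and that the Tseng steps share a step size which is bounded below and passes the Armijo-like test with a margin. The last condition holds whenever the initial trial step is small. Let $K$ be the closure of the mean of the ranges of the operators, and let $v$ be its element of least norm. In finite dimensions, the algorithm stops with an empty set if $0$ lies in the relative interior of $K$. If $v\neq0$, it never stops. If in addition $\limsup\alpha_n<\sqrt3/2$, the normalized iterates converge strongly to $-v/\|v\|$, and the Lagrange multipliers of the projections recover $v$. This can fail for every constant inertia larger than one. For $v\ne0$ and $\limsup\alpha_n<\sqrt2-1$, the iterates grow at least like $\sqrt n$ and at most like $\exp(o(\sqrt n))$. Both orders are sharp for two operators without inertia.

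**Keywords.** Inconsistent inclusion problem; Inertial extrapolation; Minimal displacement vector; Shrinking projection method; Tseng's algorithm.

## 1. Introduction

Let $H$ be a real Hilbert space and let $G_1,\dots,G_M$ be maximal monotone mappings on $H$. We consider the problem

$$\text{find } x\in\Lambda:=\bigcap_{m=1}^M G_m^{-1}(0). \tag{1.1}$$

Convergence theorems for (1.1) usually assume that $\Lambda\neq\emptyset$. When $M\ge2$, an arbitrarily small change in the data can destroy this assumption, even if every $G_m$ is strongly monotone. It is therefore useful to know what an algorithm computes when $\Lambda=\emptyset$.

(i) For fixed point iterations, the answer is classical. If $T$ is nonexpansive, Pazy [11] proved that $T^nx/n\to-v$, where $v$ is the element of least norm in $\overline{\operatorname{ran}}(I-T)$. Results of this type underlie infeasibility detection for the alternating direction method of multipliers [1] and for Halpern's iteration [10].

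(ii) For methods that force strong convergence by projecting an anchor onto half-spaces, less is known. Solodov and Svaiter [13] showed that their iterates tend to infinity in norm if the operator has no zero. Bauschke and Combettes [2] proved that methods of this kind converge, tend to infinity, or stop with an empty set. Pang [9] considered convex sets with empty intersection and related the failure to stop to common recession directions. The inertial methods in [8, 15] are analyzed under the assumption that a solution exists.

Liu [7] treated (1.1) with $G_m=A_m+B_m$ by combining inertia, Tseng's splitting [16], and the shrinking projection method of Takahashi, Takeuchi and Kubota [14]. In this algorithm the $M$ Tseng steps are averaged into a single cut. The averaging matters when $\Lambda=\emptyset$. For instance, take $H=\mathbb R$, $A_1\equiv-2$, $A_2\equiv1$ and $B_1=B_2=0$. Separate cuts would contradict each other at once, while the averaged cuts all point to the right and never do.

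This leads to the question of the present paper. *When does Liu's algorithm discover that there is no common solution, and where do its iterates go when it does not?*

We answer it in terms of

$$K_0:=\frac1M\sum_{m=1}^M\operatorname{ran}G_m,\qquad K:=\overline{K_0},\qquad v:=P_K0. \tag{1.2}$$

Such means of ranges also describe the displacement of convex combinations of nonexpansive mappings [4]. Under assumptions (a)–(c) of Section 2, which include a common step size that passes the line search test with a margin, we prove the following.

- If $K$ is finite dimensional and $0\in\operatorname{ri}K$, the algorithm stops if and only if $\Lambda=\emptyset$.
- If $v\ne0$, it never stops. For $\limsup\alpha_n<\sqrt3/2$ it obeys Pazy's law, with the iteration counter replaced by the sum of the Lagrange multipliers of the projection.
- If $v\neq0$ and $\limsup\alpha_n<\sqrt2-1$, the growth of the iterates lies between $\sqrt n$ and $\exp(o(\sqrt n))$. It is at most linear if $M=1$.

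To our knowledge, the limit direction and the upper growth bounds are new for shrinking projection methods even with one operator and no inertia. Section 3 shows that the growth bounds are sharp for $M=2$, and that constant inertia above one can destroy the limit direction. We do not settle inertia between $\sqrt3/2$ and $1$.

We shall use three lemmas.

**Lemma 1.1.** [3, Chapters 20, 21 and 25] *Let $G$ be maximal monotone on $H$. Then its graph is closed and $\overline{\operatorname{ran}}\,G$ is convex. If $\operatorname{dom}G$ is bounded, then $\operatorname{ran}G=H$. If $B:H\to H$ is monotone and continuous, then $G+B$ is maximal monotone.*

In particular, $K$ is closed and convex, so $v$ is well defined and

$$\langle b,v\rangle\ge\|v\|^2,\qquad \|b-v\|^2\le\|b\|^2-\|v\|^2,\qquad\forall b\in K. \tag{1.3}$$

The next lemma is a consequence of the Debrunner–Flor theorem, applied to the inverse mapping.

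**Lemma 1.2.** [3, Chapter 21], [6] *A monotone mapping on $H$ with nonempty graph has a maximal monotone extension whose range lies in the closed convex hull of the original range.*

The last lemma uses the recession argument familiar from Helly-type theorems for unbounded sets [12, Section 21].

**Lemma 1.3.** *Consider countably many inequalities $\langle g_i,x\rangle\le\beta_i$ whose normals span a finite dimensional subspace $V$. Suppose that every finite subsystem is solvable and that every $x\in H$ violates only finitely many inequalities. Then the whole system is solvable.*

*Proof.* We use induction on $\dim V$. The claim is clear if $V=\{0\}$ or the system is finite. Otherwise, let $p_n\in V$ be the solution of least norm of the first $n$ inequalities. If $\{p_n\}$ has a cluster point, that point solves the system.

If it has none, a subsequence of $p_n/\|p_n\|$ converges to a unit vector $d\in V$ with $\langle g_i,d\rangle\le0$ for all $i$. By induction, the inequalities with $\langle g_i,d\rangle=0$ have a common solution $p$. This point violates only finitely many of the others, so $p+td$ solves the whole system for large $t$. □

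## 2. Main Results

We recall the algorithm of [7], with $C_1=H$ and with an explicit stopping rule.

**Algorithm 2.1.** Choose $u,x_0\in H$, $\rho>0$ and $\sigma,\kappa\in(0,1)$. Set $C_1=H$ and $x_1=u$. For $n\ge1$ and $m=1,\dots,M$, compute

$$\begin{aligned}
y_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
z_{n,m}&=(I+\gamma_{n,m}A_m)^{-1}(y_n-\gamma_{n,m}B_my_n),\\
w_{n,m}&=z_{n,m}-\gamma_{n,m}(B_mz_{n,m}-B_my_n),\\
w_n&=\frac1M\sum_m w_{n,m},\qquad s_n^2=\frac1M\sum_m\|y_n-z_{n,m}\|^2,\\
H_n&=\{x:\|w_n-x\|^2\le\|y_n-x\|^2-(1-\kappa^2)s_n^2\},\\
C_{n+1}&=C_n\cap H_n .
\end{aligned}$$

If $C_{n+1}=\emptyset$, **stop**. Otherwise set $x_{n+1}=P_{C_{n+1}}u$.

In [7], $\gamma_{n,m}$ is the largest $\gamma\in\{\rho,\rho\sigma,\rho\sigma^2,\dots\}$ whose trial point $z$ satisfies $\gamma\|B_my_n-B_mz\|\le\kappa\|y_n-z\|$. The following assumptions are in force throughout this section.

(a) Each $A_m$ is maximal monotone, each $B_m:H\to H$ is monotone and $L$-Lipschitz continuous, and $G_m=A_m+B_m$.

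(b) $0\le\alpha_n\le\bar\alpha<\infty$.

(c) There are $\gamma_*>0$ and $\kappa_0\in[0,\kappa)$ such that, for all $n$ and $m$,

$$\gamma_{n,m}=\gamma_n\in[\gamma_*,\rho],\qquad \gamma_n\|B_my_n-B_mz_{n,m}\|\le\kappa_0\|y_n-z_{n,m}\|.$$

**Remark 2.1.** The rule of [7] satisfies (c) if $\rho L<\kappa$, since the first trial step is then accepted. This includes every $\rho$ when all $B_m=0$. For arbitrary $\rho$ and unknown $L$, one obtains (c) by running a single search for all $m$, with some $\kappa_0\in(0,\kappa)$ in the test. In that case $\gamma_*=\min\{\rho,\kappa_0\sigma/L\}$.

Put

$$r_{n,m}=y_n-z_{n,m},\qquad g_{n,m}=\frac{r_{n,m}}{\gamma_n}+B_mz_{n,m}-B_my_n,\qquad g_n=\frac1M\sum_mg_{n,m}.$$

Then

$$g_{n,m}\in G_mz_{n,m},\qquad g_n\in K_0,\qquad\|g_{n,m}\|\le2\|r_{n,m}\|/\gamma_*. \tag{2.1}$$

Since $w_n=y_n-\gamma_ng_n$, we have $H_n=\{x:\varphi_n(x)\le0\}$, where

$$\varphi_n(x)=\langle g_n,x-y_n\rangle+\frac{\gamma_n^2\|g_n\|^2+(1-\kappa^2)s_n^2}{2\gamma_n}. \tag{2.2}$$

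Thus $C_n$ is a polyhedron, and the projection $x_n$ has Lagrange multipliers:

$$u-x_n=\sum_{i<n}\lambda_{n,i}g_i,\qquad\lambda_{n,i}\ge0,\qquad\lambda_{n,i}\varphi_i(x_n)=0. \tag{2.3}$$

Fix any such multipliers, and write

$$\tau_n=\sum_{i<n}\lambda_{n,i},\qquad R_n=\|x_n-u\|.$$

A translation of the variable does not change $K$, so **we take $u=0$ in all proofs**.

Our first lemma compares a cut with points of the $M$ graphs that may lie over different base points. As in the Brezis–Haraux theorem [5], a quadratic term absorbs the mismatch. Here that term comes from the margin in (c).

**Lemma 2.1.** *Every cut $H_n$ contains $\Lambda$. Moreover, there is a constant $c_0>0$ such that, for all $n$, all $p\in H$ and all $(a_m,b_m)\in\operatorname{gph}G_m$,*

$$\varphi_n(p)\le\langle b,p-y_n\rangle+\frac{c_0}M\sum_m\big(\|p-a_m\|^2+\|b_m\|^2\big),\qquad b:=\frac1M\sum_mb_m. \tag{2.4}$$

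*Proof.* By (c), $\|\gamma_ng_{n,m}-r_{n,m}\|\le\kappa_0\|r_{n,m}\|$, that is,

$$\gamma_n^2\|g_{n,m}\|^2+(1-\kappa_0^2)\|r_{n,m}\|^2\le2\gamma_n\langle g_{n,m},r_{n,m}\rangle.$$

Average over $m$ and use the convexity of $\|\cdot\|^2$ in (2.2). With $\mu=(\kappa^2-\kappa_0^2)/(2\rho)$, this gives

$$\varphi_n(p)\le\frac1M\sum_m\langle g_{n,m},p-z_{n,m}\rangle-\mu s_n^2. \tag{2.5}$$

If $p\in\Lambda$, each inner product is nonpositive by monotonicity, so $p\in H_n$. For general $p$, monotonicity gives $\langle g_{n,m},a_m-z_{n,m}\rangle\le\langle b_m,a_m-z_{n,m}\rangle$. Hence

$$\langle g_{n,m},p-z_{n,m}\rangle\le\langle b_m,p-y_n\rangle+\langle g_{n,m},p-a_m\rangle+\langle b_m,r_{n,m}\rangle+\langle b_m,a_m-p\rangle.$$

Let $D^2=\frac1M\sum_m(\|p-a_m\|^2+\|b_m\|^2)$. By (2.1), (2.5) and the Cauchy–Schwarz inequality,

$$\varphi_n(p)\le\langle b,p-y_n\rangle+(1+2/\gamma_*)s_nD+D^2/2-\mu s_n^2.$$

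Maximizing over $s_n$ proves (2.4) with $c_0=\frac12+(1+2/\gamma_*)^2/(4\mu)$. □

The next lemma is the standard argument of [2, 13] in our setting.

**Lemma 2.2.** *Suppose that the algorithm never stops. Then, for $k\ge n\ge1$,*

$$\langle x_n-u,x_k-x_n\rangle\ge0,\qquad\|x_k-x_n\|^2\le R_k^2-R_n^2, \tag{2.6}$$

*and, for $n\ge2$,*

$$R_n\le\|y_n-u\|\le(1+\alpha_n)R_n. \tag{2.7}$$

*If $\Lambda=\emptyset$, then $R_n\to\infty$.*

*Proof.* Since $x_k\in C_n$ and $x_n=P_{C_n}0$, we obtain (2.6). It gives $R_{n-1}\le R_n$ and $\|x_n-x_{n-1}\|\le R_n$, which imply (2.7). From $x_{n+1}\in H_n$ we get

$$\sqrt{1-\kappa^2}\,s_n\le\|y_n-x_{n+1}\|\le\|x_{n+1}-x_n\|+\bar\alpha\|x_n-x_{n-1}\|. \tag{2.8}$$

If the nondecreasing sequence $\{R_n\}$ is bounded, then $x_n$ converges to some $x$ by (2.6). By (2.8) and (2.1), $z_{n,m}\to x$ and $g_{n,m}\to0$. The graphs are closed, so $x\in\Lambda$. □

We can now prove the main theorem. Note that $v\neq0$ forces $\Lambda=\emptyset$.

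**Theorem 2.1.** *Let (a)–(c) hold.*

(i) *If $v\ne0$, then Algorithm 2.1 never stops and $R_n\to\infty$. If also $\limsup\alpha_n<\sqrt3/2$, then $R_{n+1}/R_n\to1$ and, in norm,*

$$\frac{x_n-u}{\|x_n-u\|}\to-\frac v{\|v\|},\qquad\frac{x_n-u}{\tau_n}\to-v.$$

(ii) *If $v=0$, $\Lambda=\emptyset$ and the algorithm never stops, then $(x_n-u)/\tau_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $b\in K_0$ with $\|b-v\|\le\varepsilon$ and apply (2.4) with $p=0$. We obtain a constant $c_\varepsilon$ such that

$$\varphi_n(0)\le-\langle v,y_n\rangle+\varepsilon\|y_n\|+c_\varepsilon\quad\text{for all }n. \tag{2.9}$$

Also, $\varphi_i(x)=\langle g_i,x\rangle+\varphi_i(0)$, so (2.3) gives

$$R_n^2=\sum_{i<n}\lambda_{n,i}\varphi_i(0)\le\tau_n\max_{i<n}\varphi_i(0). \tag{2.10}$$

In case (ii), we have $R_n\to\infty$. By (2.7) and (2.9), the maximum in (2.10) is $o(R_n)$. Thus $R_n/\tau_n\to0$, which proves (ii).

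Now let $v\ne0$. We divide the proof of (i) into three steps.

*Step 1. A ray inside the cuts.* Set

$$d=-v/\|v\|,\qquad \ell_n=\varphi_n(0)/\|v\|,\qquad S_n=\max\{0,\ell_1,\dots,\ell_{n-1}\}.$$

By (1.3), $\varphi_i(td)\le\|v\|(\ell_i-t)$ for $t\ge0$. Hence $S_nd\in C_n$. The algorithm therefore never stops, and $R_n\to\infty$ by Lemma 2.2.

Write $x_n=h_nd+\xi_n$ with $\xi_n\perp d$. The projection inequality $\langle x_n,S_nd-x_n\rangle\ge0$ yields, for large $n$,

$$0<h_n\le R_n\le S_n,\qquad\|\xi_n\|^2\le h_n(S_n-h_n). \tag{2.11}$$

By (2.7) and (2.9), there are $\omega_n\ge0$ such that

$$\ell_n\le h_n+\alpha_n(h_n-h_{n-1})+\omega_n,\qquad\omega_n/S_n\to0. \tag{2.12}$$

*Step 2. A contraction between successive increases of $S_n$.* Fix $\alpha<\sqrt3/2$ with $\alpha_n\le\alpha$ for large $n$, and put

$$q=\frac{4\alpha(1+\alpha)}{3+4\alpha}.$$

Then $\alpha\le q<1$. Call $n$ a *record* if $\ell_n>S_n$. There are infinitely many records because $S_n\to\infty$.

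Let $n<n'$ be large consecutive records, so that $S_k=\ell_n$ for $n<k\le n'$. Put

$$E_n=S_n-h_{n-1}\ge0,\qquad e_n=S_n-h_n\ge0.$$

We claim that

$$\ell_n-h_k\le qE_n+3\omega_n\qquad(n\le k\le n'). \tag{2.13}$$

We first show that

$$\ell_n-h_n+\alpha e_n\le\alpha E_n+2\omega_n. \tag{2.14}$$

If $E_n\ge e_n$, this follows from (2.12), since $h_n-h_{n-1}=E_n-e_n$. If $E_n<e_n$, then (2.12) gives $e_n<\ell_n-h_n\le\omega_n$, and (2.14) holds again.

For $h_k\ge h_n$, inequality (2.14) implies (2.13). Suppose that $h_k<h_n$. Then $k>n$, and (2.11) gives

$$\|\xi_n\|^2\le h_ne_n,\qquad\|\xi_k\|^2\le h_n(\ell_n-h_k).$$

By the first inequality in (2.6) and Young's inequality,

$$h_n(h_n-h_k)\le\langle\xi_n,\xi_k\rangle-\|\xi_n\|^2\le\frac{\|\xi_k\|^2}{4(1+\alpha)}+\alpha\|\xi_n\|^2.$$

Consequently,

$$h_n-h_k\le\frac{\ell_n-h_k}{4(1+\alpha)}+\alpha e_n.$$

Adding (2.14), we find

$$\frac{3+4\alpha}{4(1+\alpha)}(\ell_n-h_k)\le\alpha E_n+2\omega_n,$$

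which proves (2.13).

*Step 3. Conclusion.* Take $k=n'-1$ in (2.13) and use $S_{n'}=\ell_n>S_n$. Then

$$\frac{E_{n'}}{S_{n'}}\le q\frac{E_n}{S_n}+3\frac{\omega_n}{S_n}.$$

Hence $E_n/S_n\to0$ along the records. By (2.13), $h_k/S_k\to1$ along all indices, and by (2.14), $S_{k+1}/S_k\to1$. Since $h_k\le R_k\le S_k$, it follows that $R_{k+1}/R_k\to1$ and

$$\|x_k/R_k-d\|^2=2-2h_k/R_k\to0.$$

Finally, $-x_n/\tau_n\in K$ by (2.3), and (2.10) gives

$$\|x_n/\tau_n\|\le\|v\|S_n/R_n\to\|v\|.$$

By (1.3), $-x_n/\tau_n\to v$. □

We turn to finite termination.

**Theorem 2.2.** *Let (a)–(c) hold. Suppose that $K$ is finite dimensional and $0\in\operatorname{ri}K$. Then Algorithm 2.1 stops after finitely many iterations if and only if $\Lambda=\emptyset$.*

*Proof.* If $\Lambda\ne\emptyset$, the algorithm does not stop, by Lemma 2.1. Suppose that $\Lambda=\emptyset$ and that it does not stop. Then $\|y_n\|\ge R_n\to\infty$.

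Let $V=\operatorname{span}K$. By (2.3), $y_n\in V$ for $n\ge2$. The set $K$ contains a ball of $V$ centered at $0$, the set $K_0$ is dense in $K$, and the unit sphere of $V$ is compact. Hence there are $\varepsilon>0$ and a finite set $F\subset K_0$ such that

$$\max_{b\in F}\langle b,y\rangle\ge\varepsilon\|y\|,\qquad\forall y\in V.$$

Applying (2.4) to the elements of $F$, we obtain, for each $p\in H$, a constant $c(p)$ with

$$\varphi_n(p)\le c(p)-\varepsilon\|y_n\|\qquad(n\ge2).$$

Thus every point violates only finitely many cuts. By Lemma 1.3, some $p$ belongs to every $C_n$. Then $R_n\le\|p\|$ for all $n$, a contradiction. □

**Corollary 2.1.** *Let (a)–(c) hold, let $\dim H<\infty$, and let $\Lambda=\emptyset$. If some $A_m$ has bounded domain, the algorithm stops. If the graph of every $G_m$ is an affine subspace, it stops if and only if $v=0$.*

*Proof.* In the first case $K=H$. In the second case $K$ is affine, so $K=\operatorname{ri}K$. Apply Theorems 2.1 and 2.2. □

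Our last theorem concerns the speed of escape.

**Theorem 2.3.** *Let (a)–(c) hold and let $v\ne0$.*

(i) *For all $n\ge1$,*

$$R_{n+1}\ge\frac{\gamma_*\sqrt{1-\kappa^2}}{2(1+\bar\alpha)}\,\|v\|\sqrt{n-1}.$$

(ii) *If $\limsup\alpha_n<\sqrt2-1$, then $\log R_n=o(\sqrt n)$. If moreover $M=1$, then $R_n=O(n)$.*

*Proof.* By (2.1), $s_i\ge\gamma_*\|g_i\|/2\ge\gamma_*\|v\|/2$. By (2.6) and (2.8),

$$(1-\kappa^2)\sum_{i=2}^ns_i^2\le(1+\bar\alpha)^2R_{n+1}^2.$$

This proves (i). For (ii), we replace the ray used in Theorem 2.1 by a Tikhonov regularization path.

*Step 1. The path.* Put $Y_m=I-(I+G_m)^{-1}$ and $Y=\frac1M\sum_mY_m$. Each $Y_m$ is firmly nonexpansive, and $Y_mp\in G_m(p-Y_mp)$. In particular, $\operatorname{ran}Y\subset K$.

The point $(I+\nu Y)^{-1}0$ depends continuously on $\nu\ge0$, vanishes at $\nu=0$, and has norm at least $\nu\|v\|$. So for each $t\ge1$ we may choose $p(t)$ with

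$$\|p(t)\|=t,\qquad Yp(t)=-\beta(t)p(t)/t,\qquad\beta(t)\ge\|v\|.$$

Set

$$N(t)=\frac1M\sum_m\|Y_mp(t)\|^2,\qquad W(t)=\sup_{1\le t'\le t}N(t').$$

For $t<t'$, firm nonexpansiveness and $\langle p(t),p(t')\rangle\le tt'$ give

$$\big(\sqrt{N(t')}-\sqrt{N(t)}\big)^2\le\langle Yp(t')-Yp(t),p(t')-p(t)\rangle\le(\beta(t)-\beta(t'))(t'-t).$$

Thus $\beta$ is nonincreasing, and the numbers $\delta_j=\beta(2^j)-\beta(2^{j+1})$ are summable. Furthermore,

$$\sqrt{2^{-k}W(2^k)}\le2^{-k/2}\sqrt{N(1)}+\sum_{j=0}^{k-1}2^{-(k-j)/2}\sqrt{\delta_j}.$$

The last sum is the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence. Therefore

$$\sum_k2^{-k}W(2^k)<\infty, \tag{2.15}$$

and in particular $W(t)=o(t)$. If $M=1$, then $N=\beta^2$, so $W$ is bounded.

*Step 2. The length of one step.* Let $c_1=2c_0/\|v\|$ and $P_n=\max_{i\le n}\|y_i\|$. For large $n$, (2.7) gives $R_n\le P_n\le2R_n$, and so

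$$t:=P_n+c_1W(4R_n)\le4R_n.$$

Apply (2.4) with $p=p(t)$, $b_m=Y_mp$ and $a_m=p-b_m$. For $i\le n$,

$$\varphi_i(p(t))\le-\beta(t)(t-\|y_i\|)+2c_0N(t)\le0.$$

Hence $p(t)\in C_{n+1}$ and $R_{n+1}\le t$. Write

$$\Gamma_n=P_n^2-R_n^2,\qquad \Omega_n=6c_1R_nW(4R_n).$$

The sequence $\{\Omega_n\}$ is positive and nondecreasing, and

$$R_{n+1}^2-R_n^2\le\Gamma_n+\Omega_n. \tag{2.16}$$

By the hypothesis in (ii), there is $q_1\in(0,1)$ with $\alpha_n(2+\alpha_n)\le q_1$ for large $n$. Using (2.6), we get

$$\begin{aligned}\|y_{n+1}\|^2-R_{n+1}^2&=\alpha_{n+1}(R_{n+1}^2-R_n^2)+\alpha_{n+1}(1+\alpha_{n+1})\|x_{n+1}-x_n\|^2\\&\le q_1(R_{n+1}^2-R_n^2).\end{aligned}$$

Thus $\Gamma_{n+1}\le\max\{\Gamma_n,q_1(\Gamma_n+\Omega_n)\}$. By induction, $\Gamma_n\le c_2\Omega_n$ for large $n$, with a suitable $c_2\ge q_1/(1-q_1)$. Now (2.16) gives a constant $c_3$ such that

$$R_{n+1}-R_n\le c_3W(4R_n)\quad\text{for large }n. \tag{2.17}$$

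For $M=1$, this proves $R_n=O(n)$.

*Step 3. Counting steps.* By (2.15), the numbers $\eta_j=c_32^{-j}W(2^{j+3})$ are summable. By (2.17), for large $j$ there are at least $1/\eta_j-1\ge1/(2\eta_j)$ indices $i$ with $2^j\le R_i<2^{j+1}$. If $k$ is large and $R_n\ge2^{2k}$, the Cauchy–Schwarz inequality therefore yields

$$n\ge\sum_{j=k}^{2k-1}\frac1{2\eta_j}\ge\frac{k^2}{2\sum_{j\ge k}\eta_j}.$$

Taking $k=\lfloor\frac12\log_2R_n\rfloor$, we conclude that $\log R_n=o(\sqrt n)$. □

## 3. Examples

The examples in this section are analyzed exactly, and $\kappa\in(0,1)$ is arbitrary.

In the first three, $u=0$ and $B_m=0$, so (c) holds. After rescaling $A_m$, we may take $\rho=1$. Put $\theta=1-\kappa^2/2$. If $M=2$ and the two residuals $r_{n,m}$ are $g\pm\zeta f$, where $f\perp g$ is a unit vector, then (2.2) becomes

$$H_n=\Big\{x:\langle-g,x-y_n\rangle\ge\theta\|g\|^2+\tfrac12(1-\kappa^2)\zeta^2\Big\}. \tag{3.1}$$

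For $M=1$, the same formula holds with $\zeta=0$.

We may prescribe residuals as follows. Suppose that a family of pairs $(y,r)$ satisfies

$$\langle r-r',y-y'\rangle\ge\|r-r'\|^2. \tag{3.2}$$

Then the pairs $(y-r,r)$ form a monotone graph. Lemma 1.2 gives a maximal monotone $A$ with $y-(I+A)^{-1}y=r$ for every pair, whose range lies in the closed convex hull of the prescribed residuals.

**Example 3.1.** *For every constant inertia $\alpha>1$, the limit direction can fail to exist, with $v\neq0$, $M=1$ and $H=\mathbb R^2$.*

Choose $c>0$ so small that $\chi=(1-c^2)/(1+c^2)$ satisfies

$$(1+\alpha)\chi\ge2\sqrt\alpha,\qquad\chi\sqrt\alpha\ge1.$$

Let $A_1$ be the subdifferential of $(h,\xi)\mapsto-h+c|\xi|$. Then $v=(-1,0)$. Put $a_n=(1,(-1)^nc)$ and $x_0=-a_1/\alpha$, so that $y_1=a_1$. Define

$$t_1=0,\qquad t_2=\chi+\theta,\qquad t_{n+1}=(1+\alpha)\chi t_n-\alpha t_{n-1}+\theta\quad(n\ge2).$$

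Then $t_2>1/2$, and $t_{n+1}\ge\sqrt\alpha\,t_n$ by induction.

We claim that $x_n=t_na_n$ for all $n\ge1$. If this holds up to $n$, the second coordinate of $y_n$ has sign $(-1)^n$ and modulus at least $c$. The residual is therefore $-a_{n+1}$, and (3.1) gives

$$H_n=\{x:\langle a_{n+1},x\rangle\ge(1+c^2)t_{n+1}\}.$$

The point of least norm in $H_n$ is $t_{n+1}a_{n+1}$. It satisfies all earlier cuts because $\chi t_{n+1}\ge t_n$. This proves the claim, so $x_n/\|x_n\|$ alternates between two distinct vectors.

**Example 3.2.** *With $M=2$, $\alpha_n=0$ and $H=\ell^2$, it is possible that $v\ne0$ and $R_n\le\sqrt{n-1}$ for all $n$.*

Let $d,f,e_0,e_1,\dots$ be orthonormal. Put

$$\varepsilon=1/10,\qquad c_n=e_n-\varepsilon e_{n-1},\qquad a_n=\varepsilon d+c_n.$$

Set $x_1=0$, and let $x_{n+1}$ be the point of least norm satisfying

$$\langle a_i,x-x_i\rangle\ge1\qquad(1\le i\le n). \tag{3.3}$$

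We first estimate this sequence and then realize it as a run of the algorithm.

Write $x_n=\sum_j\lambda_j^na_j$, where the multipliers $\lambda_j^n\ge0$ vanish unless $1\le j<n$ and constraint $j$ is active. Put

$$t_n=\varepsilon\langle d,x_n\rangle=\varepsilon^2\sum_j\lambda_j^n,\qquad q_n=\langle e_{n-1},x_n\rangle=\lambda_{n-1}^n.$$

Then

$$\langle c_j,x_n\rangle=(1+\varepsilon^2)\lambda_j^n-\varepsilon(\lambda_{j-1}^n+\lambda_{j+1}^n),\qquad\langle c_n,x_n\rangle=-\varepsilon q_n. \tag{3.4}$$

The point $x_n+e_n$ satisfies (3.3). Hence $\|x_{n+1}\|^2\le\|x_n\|^2+1$ and, as in (2.6), $\|x_{n+1}-x_n\|\le1$. It follows that

$$\|x_n\|\le\sqrt{n-1},\qquad t_{n+1}-t_n\le\varepsilon,\qquad q_{n+1}\ge1-2\varepsilon,$$

where the last inequality uses constraint $n$.

The sequence $\{t_n\}$ is nondecreasing. Indeed, if $t_{n+1}<t_n$, then $D=\max_j(\lambda_j^n-\lambda_j^{n+1})>0$. A maximizing index $j$ is active at $x_n$, and (3.4) gives the contradiction

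$$0\le\langle a_j,x_{n+1}-x_n\rangle\le t_{n+1}-t_n-(1-\varepsilon)^2D<0.$$

For every constraint $j$ that is active at $x_n$, (3.4) implies

$$(1+\varepsilon^2)\lambda_j^n\le1+t_j-t_n+2\varepsilon\max_k\lambda_k^n.$$

Thus $\max_k\lambda_k^n\le(1-\varepsilon)^{-2}<5/4$, and

$$\lambda_j^n\le\max\{0,1+t_j-t_n\}+1/4\qquad(j\ge1). \tag{3.5}$$

For $i<n$, consider

$$J:=\langle a_i-a_n,x_n-x_i\rangle=\langle c_i,x_n-x_i\rangle+\varepsilon q_n.$$

If $t_n-t_i\le1$, constraint $i$ gives $\langle c_i,x_n-x_i\rangle\ge0$. Otherwise, (3.5) gives $\lambda_{i-1}^n\le1/4$ and $\lambda_{i+1}^n\le\varepsilon+1/4$, so that $\langle c_i,x_n-x_i\rangle\ge-3\varepsilon/5$ by (3.4). Since $q_n\ge4/5$, in both cases $J\ge1/50$.

Take $\eta=1/150$, and choose $\zeta$ such that

$$\theta\eta^2(1+2\varepsilon^2)+\tfrac12(1-\kappa^2)\zeta^2=\eta.$$

Since $\|a_i-a_n\|^2\le3$, each of the two families $\{(x_n,-\eta a_n\pm\zeta f)\}_{n\ge1}$ satisfies (3.2). Let $A_1,A_2$ be the corresponding operators. By (3.1), the algorithm generates exactly the cuts (3.3). Finally, $\langle b,d\rangle=-\eta\varepsilon$ for all $b\in K$, so $v\ne0$.

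**Example 3.3.** *Let $\omega_n>0$ tend to zero. With $M=2$, $\alpha_n=0$ and $H=\mathbb R^2$, it is possible that $v\ne0$ and $\log R_n\ge\omega_n\sqrt n$ for infinitely many $n$.*

Let $d,f$ be an orthonormal basis. For a measurable $\psi:[0,\infty)\to[0,1/2]$ with $\int_0^\infty\psi^2\le1$, put

$$\zeta(t)=\int_0^t\psi,\qquad s(t)=1+2\int_t^\infty\psi^2.$$

For $t<t'$, both $(s(t)-s(t'))^2$ and $(\zeta(t')-\zeta(t))^2$ are at most $(t'-t)(s(t)-s(t'))/2$. Hence each of the two families $\{(td,-s(t)d\pm\zeta(t)f)\}_{t\ge0}$ satisfies (3.2).

For the corresponding operators, $\langle b,d\rangle\le-1$ on $K$, so $v\ne0$. By (3.1), $x_n=R_nd$ and

$$R_{n+1}=R_n+\theta s(R_n)+\frac{(1-\kappa^2)\zeta(R_n)^2}{2s(R_n)}\ge R_n+\frac12+c\,\zeta(R_n)^2, \tag{3.6}$$

where $c=(1-\kappa^2)/6$.

For numbers $l_j\ge2$ to be chosen, set $T_1=4$, $T_{j+1}=T_je^{l_j}$ and $\varepsilon_j=2^{-j}/l_j$. Let $\psi=0$ on $[0,4)$ and $\psi(t)=\sqrt{\varepsilon_j/t}$ on $[T_j,T_{j+1})$. This function is admissible, and $\zeta(t)^2\ge\varepsilon_jt$ on $[4T_j,T_{j+1}]$.

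By (3.6), $R_n\ge4T_j$ once $n\ge8T_j+1$. From then until $T_{j+1}$ is reached, each step multiplies $R_n$ by at least $1+c\varepsilon_j\ge e^{c\varepsilon_j/2}$. Therefore $\log R_{n_j}\ge l_j$ for

$$n_j=\lceil8T_j\rceil+1+\lceil2^{j+1}l_j^2/c\rceil.$$

With $T_j$ fixed and $l_j\to\infty$, the ratio $l_j/\sqrt{n_j}$ has a positive limit, while $\omega_{n_j}\to0$. We may thus choose the $l_j$ successively so that $l_j\ge\omega_{n_j}\sqrt{n_j}$.

**Example 3.4.** *Neither hypothesis on $K$ in Theorem 2.2 can be dropped.*

Let $U$ be the right shift on $\ell^2$, with basis $e_1,e_2,\dots$, and let $Q=2I-U$. Take

$$A_1=A_2=0,\qquad B_1x=Qx,\qquad B_2x=Qx-2e_1,$$

with $\rho<\kappa/3$, $\alpha_n=0$ and $u=0$. Then $K=H$, $\Lambda=\emptyset$, and $g_n=(I-\rho Q)(Qx_n-e_1)$.

Let $\deg x$ be the last nonzero index of a finitely supported vector, with $\deg0=0$. We have $\deg g_n=\deg x_n+2$. If $g_1,\dots,g_n$ have increasing degrees, they are linearly independent, so $C_{n+1}\ne\emptyset$. Since $x_n\notin H_n$, the multiplier $\lambda_{n+1,n}$ is positive, and hence $\deg x_{n+1}=\deg g_n$. By induction, the algorithm never stops.

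In finite dimensions, both outcomes occur when $0\in K\setminus\operatorname{ri}K$ and $\Lambda=\emptyset$. Take $B_m=0$. For $H=\mathbb R$, $M=1$ and $A_1x=-e^{-x}$, every $g_n$ is negative, so the algorithm never stops. For the normal cones of $\{1\}\times[0,\infty)$ and $\{-1\}\times[0,\infty)$ in $\mathbb R^2$, with $u=x_0=0$, we have $g_1=0$ and $s_1=1$, so $C_2=\emptyset$.

**Remark 3.1.** We do not claim that the constants $\sqrt3/2$ and $\sqrt2-1$ are optimal. By Theorem 2.1 and Example 3.1, the critical constant inertia for the limit direction lies in $[\sqrt3/2,1]$. Runs that violate (c), in particular those with different step sizes for different operators, are not covered by our theorems.
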